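\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\wh}{\widehat}
\newcommand{\calL}{\mathcal{L}}

\title{A Short Proof of the Label Marginal Guarantee\\ under Open Set Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Garg, Balakrishnan and Lipton
(2022), a finite-sample bound for estimating the target label marginal by Best
Bin Estimation (BBE) under Open Set Label Shift (OSLS). The existing proof
invokes the Dvoretzky--Kiefer--Wolfowitz inequality with its sharp constant,
locates the threshold that BBE selects, and then derives separate upper and
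lower bounds. We replace these steps by one observation, obtained from an
elementary martingale: the objective that BBE minimizes already controls its
absolute error. The resulting theorem is stronger. It holds for all sample
sizes, and its constant does not depend on the hyperparameter $\gamma$, which
may even be zero. We also give a short proof of the other theorem of that
paper, on the convergence of a linear classifier in a Gaussian model.
\end{abstract}

\section{Introduction}

Imagine a laboratory that has trained a classifier to sort cells into $k$ known
types. In a new specimen these types occur in unknown proportions, mixed with
cells of a type never seen before. To count one type, the laboratory might look
only at the cells that score highly for it, and scale up. A low cutoff lets
other types in, while a high cutoff leaves few cells to count. If the data
choose the cutoff, how accurate is the count?

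Garg, Balakrishnan and Lipton~\cite{osls} formalize this setting as Open Set
Label Shift (OSLS) and choose the cutoff by Best Bin Estimation
(BBE)~\cite{bbe}, which minimizes an empirical ratio plus a penalty. Their main
theorem \cite[Theorem~1, formally Theorem~3]{osls} bounds the error by the
impurity of the best bin plus a sampling term. The penalty is $1+\gamma$ times
the width of a Dvoretzky--Kiefer--Wolfowitz (DKW) confidence band with
Massart's sharp constant. The proof uses the small excess $\gamma$ to show that
the selected bin is not too small, and then bounds the estimate from each side.
Its constant grows like $1/\gamma$.

In this work, we prove the theorem for the same estimator
(Sections~\ref{sec:setup} and~\ref{sec:bbe}) by a more direct route
(Section~\ref{sec:analysis}). First, we replace the DKW band by one that is
narrower on small bins and wider on large ones. This band takes only a few
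lines to prove, and it is better suited to ratios. Second, we show that inside
this band the minimum value of the objective bounds the absolute error. We
therefore never need to know which bin was selected, or how large it is. The
only outside facts used are Ville's maximal inequality and the Chernoff bound
for a binomial variable.

Finally, we treat the second theorem of~\cite{osls}, on gradient descent for
the Conditional Value Ignoring Risk (CVIR). That argument is independent of
the first.

\section{Related Work}

\textbf{Mixture proportion estimation.}
Blanchard, Lee and Scott~\cite{bls} estimate a mixture proportion by minimizing
an upper confidence bound on a ratio of probabilities. Scott~\cite{scott}
obtains a rate, Reeve and Kab\'an~\cite{rk} generalize the framework, and
Sanderson and Scott~\cite{ss} apply it class by class when one class is unseen.
Comparing the minimizer with a fixed competitor, as we do, is standard in this
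literature. BBE differs in that it returns the unpenalized ratio, which is not
an upper confidence bound. Its analysis is due to Garg et al.~\cite{bbe}, and
\cite{osls} repeats that argument for $k$ classes. These two papers are the
closest earlier work, and we know of no other proof of their bound.

\textbf{Bands for empirical distribution functions.}
The sharp constant in the DKW inequality~\cite{dkw} is due to
Massart~\cite{massart}. Reeve~\cite{reeve} gives a shorter proof, in which a
simple martingale step is followed by a technical minimax lemma. The martingale
in our Lemma~\ref{lem:band} is Reeve's, with time reversed and the parameter
allowed to take either sign. We do not need the minimax lemma. Bands of varying
width are themselves well known; see \cite{bm,reeve}.

\textbf{Other related work.}
CVIR was introduced in~\cite{bbe}. In analyzing it we keep the outline
of~\cite{osls}: show that the gradient tends to zero, and test it against the
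true separator. We replace the case analysis there by a single-sign-change
argument, a classical device from total positivity~\cite{karlin}.

\section{Open Set Label Shift}\label{sec:setup}

\textbf{Notation.}
We write $p_s$ and $p_t$ for the source and target laws of a pair $(x,y)$ with
$y\in\{1,\dots,k+1\}$, and set $\pi_j=p_s(y=j)$ and $\alpha_j=p_t(y=j)$. The
data are $n$ labeled source examples and $m$ unlabeled target examples, all
drawn independently. A classifier with scores $f_1(x),\dots,f_k(x)\in[0,1]$ is
fixed in advance, for instance by training on a separate split.

\begin{definition}[Open set label shift \cite{osls}]
The pair $(p_s,p_t)$ satisfies OSLS if $\pi_{k+1}=0$ and, for every $j\le k$,
we have $\pi_j>0$ and $p_s(x\mid y=j)=p_t(x\mid y=j)$.
\end{definition}

For $j\le k$ and $c\in[0,1]$, the \emph{top bin} is $\{x:f_j(x)\ge c\}$. Define
\[
P_j(c)=p_s(f_j(x)\ge c\mid y=j),\quad
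Q_j(c)=p_t(f_j(x)\ge c),\quad
R_j(c)=p_t(f_j(x)\ge c,\ y\ne j).
\]
We use OSLS only through the identity
\begin{equation}\label{eq:mix}
Q_j(c)-\alpha_jP_j(c)=R_j(c)\ge0 .
\end{equation}
The bin is \emph{pure} if $R_j(c)=0<P_j(c)$.

\section{The BBE Estimator for OSLS}\label{sec:bbe}

The following is Algorithm~2 of~\cite{osls}, run at level $\delta/k$ as in
their theorem. Let $n_j$ be the number of source examples with label $j$, and
let $\wh P_j$ and $\wh Q_j$ be the empirical versions of $P_j$ and $Q_j$. Put
\[
L=\log\frac{4k}{\delta},\qquad
\epsilon_j=\sqrt{\frac{L}{2n_j}}+\sqrt{\frac{L}{2m}},\qquad
J_j(c)=\frac{\wh Q_j(c)}{\wh P_j(c)}+\frac{(1+\gamma)\epsilon_j}{\wh P_j(c)},
\]
with $J_j(c)=\infty$ when $\wh P_j(c)=0$. BBE picks any minimizer
$\wh c_j\in[0,1]$ of $J_j$ and estimates $\alpha_j$ by
\[
\wh\alpha_j=\wh Q_j(\wh c_j)/\wh P_j(\wh c_j).
\]
A minimizer exists because $J_j$ takes finitely many values. If $n_j=0$, we set
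$\wh\alpha_j=0$. The threshold $c=0$ has ratio $1$ and the smallest possible
penalty, so we always have $0\le\wh\alpha_j\le1$.

Like~\cite{osls}, we bound the error of $(\wh\alpha_1,\dots,\wh\alpha_k)$.
Appendix~\ref{app:ext} covers the algorithm's final normalization and the
novel class.

\section{Analysis of BBE and CVIR}\label{sec:analysis}

Here we state the results informally and explain the ideas.
Appendix~\ref{app:proofs} has the exact statements and complete proofs.

\paragraph{Target marginal estimation.}

\begin{theorem}[Informal]\label{thm:bbe-informal}
If every source class has a pure top bin and source probability of order at
least $1/k$, then with probability at least $1-\delta$,
\[
\sum_{j\le k}|\wh\alpha_j-\alpha_j|
=O\Big(\sqrt{k^3\log(4k/\delta)/n}+\sqrt{k^2\log(4k/\delta)/m}\Big),
\]
uniformly in $\gamma\in[0,1]$. Impure bins add $\sum_jR_j(c_j)/P_j(c_j)$ to
the bound.
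\end{theorem}

Drop the index $j$. With the DKW band, the empirical ratio can fall below
$\alpha$ by $\epsilon/\wh P$, which is nearly the whole penalty. With our band
it can fall below $\alpha$ by at most $\epsilon/(2\wh P)+8\epsilon$. The first
term is at most half the penalty, and the second does not grow on small bins.
Adding the penalty thus turns any underestimate into an overestimate at least
as large, up to $O(\epsilon)$:
\[
\alpha+|\wh\alpha-\alpha|\le\min_c J(c)+16\epsilon .
\]
Evaluating $J$ at any threshold we like now gives the theorem.

\paragraph{CVIR in population.}
CVIR learns from positive and unlabeled data. At each step it treats the
lowest-scoring part of the unlabeled distribution as negative, discards the
rest, and takes a gradient step on the logistic loss.

\begin{theorem}[Informal]\label{thm:cvir-informal}
When the two classes are opposite halves of a Gaussian, moved apart by a
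margin, a linear classifier trained by CVIR from an initial loss below $\log2$
converges to the true separator.
\end{theorem}

The obstacle is that some retained points are really positive, and they pull
the classifier the wrong way. We show that at every positive score the retained
negatives pull at least as hard. What is left of the gradient can vanish only
in the limit of perfect classification.

\section{Conclusion}

The guarantee for BBE follows from one martingale bound and one comparison of
objective values. It requires neither the sharp DKW inequality nor any control
of the selected threshold, and the inflation factor $1+\gamma$ can be dropped
from the algorithm.

\subsection{Limitations and Future Work}

We have not optimized the constant $35$ in Theorem~\ref{thm:bbe}. As
in~\cite{osls}, the bound is useful only when some nearly pure bin has
appreciable mass. Theorem~\ref{thm:cvir} concerns population gradients, gives
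no rate, and assumes a step size matched to the smoothness of the loss. We
leave a finite-sample version open.

\begin{thebibliography}{99}
\bibitem{osls} S.~Garg, S.~Balakrishnan and Z.~C. Lipton. Domain adaptation
under open set label shift. \emph{NeurIPS}, 2022. arXiv:2207.13048.
\bibitem{bbe} S.~Garg, Y.~Wu, A.~Smola, S.~Balakrishnan and Z.~C. Lipton.
Mixture proportion estimation and PU learning: a modern approach.
\emph{NeurIPS}, 2021. arXiv:2111.00980.
\bibitem{bls} G.~Blanchard, G.~Lee and C.~Scott. Semi-supervised novelty
detection. \emph{JMLR} 11, 2010.
\bibitem{scott} C.~Scott. A rate of convergence for mixture proportion
estimation, with application to learning from noisy labels. \emph{AISTATS},
2015.
\bibitem{rk} H.~W.~J. Reeve and A.~Kab\'an. Exploiting geometric structure in
mixture proportion estimation with generalised Blanchard--Lee--Scott
estimators. \emph{ALT}, 2019.
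\bibitem{ss} T.~Sanderson and C.~Scott. Class proportion estimation with
application to multiclass anomaly rejection. \emph{AISTATS}, 2014.
\bibitem{dkw} A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz. Asymptotic minimax
character of the sample distribution function and of the classical multinomial
estimator. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{massart} P.~Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{reeve} H.~W.~J. Reeve. A short proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.
\bibitem{bm} D.~Bartl and S.~Mendelson. On a variance dependent
Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2308.04757, 2023.
\bibitem{karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press,
1968.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.
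\end{thebibliography}

\appendix

\section{Proofs for the analysis of BBE and CVIR}\label{app:proofs}

\subsection{Formal statement and proof of Theorem~\ref{thm:bbe-informal}}

\begin{theorem}[Formal statement of Theorem~\ref{thm:bbe-informal}]
\label{thm:bbe}
Assume OSLS. Let $n,m\ge1$, $0<\delta<1$ and $0\le\gamma\le1$. With probability
at least $1-\delta$, for all $j\le k$ and all $c$ with $P_j(c)>0$,
\begin{equation}\label{eq:main}
|\wh\alpha_j-\alpha_j|\le\frac{R_j(c)+35\,r_j}{P_j(c)},
\qquad\text{where } r_j=\sqrt{\frac{L}{n\pi_j}}+\sqrt{\frac{L}{2m}} .
\end{equation}
In particular, if $\pi_j\ge\kappa/k$ for all $j\le k$, then on the same event,
for any thresholds with $P_j(c_j)>0$,
\begin{equation}\label{eq:sum}
\sum_{j\le k}|\wh\alpha_j-\alpha_j|\le\sum_{j\le k}\frac{R_j(c_j)}{P_j(c_j)}
+\frac{35}{\min_jP_j(c_j)}
\left(\sqrt{\frac{k^3L}{\kappa n}}+\sqrt{\frac{k^2L}{2m}}\right).
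\end{equation}
\end{theorem}

In the notation of~\cite{osls}, $P_j(c)=q_{t,j}(c,j)$ and
$R_j(c)=(1-p_t(y=j))\,q_{t,-j}(c,j)$. Taking $c_j$ to be their $c_j^*$, a
minimizer of $R_j/P_j$, turns \eqref{eq:sum} into their Theorem~3, with the
same bias term and without their lower bound on $\min(n,m)$. Their proof also
assumes $\pi_j\ge\kappa/k$, and their $O(\cdot)$ hides the dependence on
$\kappa$ and $P_j(c_j^*)$. It hides a factor $(2\gamma+4)/\gamma$ as well,
which equals $402$ at their choice $\gamma=0.01$.

We use two textbook facts. Ville's inequality~\cite{ville} says that a
nonnegative right-continuous martingale $M$ with mean $1$ satisfies
$\Pr(\sup_uM_u>e^x)\le e^{-x}$. The Chernoff bound says that a binomial
variable with mean $\mu$ is below $\mu/2$ with probability at most
$e^{-\mu/8}$.

\begin{lemma}\label{lem:band}
Let $q(c)=\Pr(Z\ge c)$ for a real random variable $Z$, and let $\wh q$ be its
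empirical version from $N$ independent draws. Let $0<h<1/8$ and
$\beta=e^{-2Nh^2}$. With probability at least $1-\beta-\beta^2$,
\[
|\wh q(c)-q(c)|\le h/2+8h\,\wh q(c)\qquad\text{for all }c .
\]
\end{lemma}

\begin{proof}
By the quantile transform we may take $\wh q(c)=F(q(c))$, where $F$ is the
empirical distribution function of independent uniform variables
$\xi_1,\dots,\xi_N$ on $(0,1)$. The processes $\ind{\xi_i>u}/(1-u)$ are
independent martingales with mean $1$. Hence, for fixed $z>0$,
\[
M_u=\prod_{i=1}^N\Big(z+(1-z)\frac{\ind{\xi_i>u}}{1-u}\Big)
=z^{NF(u)}\Big(\frac{1-zu}{1-u}\Big)^{N(1-F(u))}
\]
is a positive martingale with mean $1$ on $0\le u<\min(1,1/z)$. Since
$\log x\ge1-1/x$,
\[
\frac{\log M_u}{N}\ge F(u)\frac{z-1}{z}-(1-F(u))\frac{(z-1)u}{1-zu}
=\frac{(z-1)(F(u)/z-u)}{1-zu}.
\]
The last denominator lies in $(0,1]$. So by Ville's inequality, except with
probability $e^{-N|z-1|h/2}$,
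\[
(z-1)\big(F(u)/z-u\big)\le|z-1|\,h/2
\]
for all these $u$. This also holds for the remaining $u\in[0,1]$, where the
left side is at most $0$. Taking $1/z=1-8h$ gives $(1-8h)F(u)-u\le h/2$, with
failure probability at most $\beta^2$ because $|z-1|\ge8h$. Taking $1/z=1+8h$
gives $u-(1+8h)F(u)\le h/2$, with failure probability at most $\beta$ because
$|z-1|\ge4h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bbe}]
Fix $j$ and drop it from the notation, except in $n_j$. Put
$D=\wh\alpha-\alpha$ and $\beta=e^{-L}=\delta/(4k)$. Since $|D|\le1$, we may
assume $r<1/8$, for otherwise \eqref{eq:main} is trivial. Then $n\pi>64L$, so
except with probability $\beta$ we have $n_j\ge n\pi/2$, and hence
$\epsilon\le r$. Condition on such source labels. Apply Lemma~\ref{lem:band} to
$P$ with $h_P=\sqrt{L/(2n_j)}$ and to $Q$ with $h_Q=\sqrt{L/(2m)}$, noting that
$h_P+h_Q=\epsilon$. The total failure probability is at most
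$\beta+2(\beta+\beta^2)\le\delta/k$. The rest is deterministic.

\textbf{Part 1: The objective bounds the error.}
At the threshold $\wh c$ we have $\wh Q\le\wh P$ and $Q\ge\alpha P$, so
\[
D\wh P=\wh Q-\alpha\wh P\ge-|\wh Q-Q|-|\wh P-P|\ge-\epsilon/2-8\epsilon\wh P .
\]
Divide by $\wh P(\wh c)$ and use $|D|=D+2\max(-D,0)$ to get
\begin{equation}\label{eq:key}
\alpha+|D|\le\wh\alpha+\frac{\epsilon}{\wh P(\wh c)}+16\epsilon
\le J(\wh c)+16\epsilon .
\end{equation}

\textbf{Part 2: Comparison with any threshold.}
For every $c$, minimality gives $J(\wh c)\wh P(c)\le\wh Q(c)+2\epsilon$. Thus
\eqref{eq:key} yields
\[
(\alpha+|D|)\,\wh P(c)\le\wh Q(c)+18\epsilon .
\]
Since $\alpha+|D|\le2$, $|\wh P-P|\le8.5h_P$ and $|\wh Q-Q|\le8.5h_Q$, removing
the hats costs at most $17\epsilon$. By \eqref{eq:mix},
\[
|D|\,P(c)\le Q(c)-\alpha P(c)+35\epsilon\le R(c)+35r .
\]
A union bound over $j$ proves \eqref{eq:main}, and summing over $j$ gives
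\eqref{eq:sum}.
\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:cvir-informal}}

The model of~\cite{osls} is as follows. Fix a unit vector
$v\in\mathbb R^d$ (the true separator), a margin $\gamma_0\ge0$ and a known
proportion $0<\alpha<1$. Let $X=Uv+W$, where $U-\gamma_0$ is the absolute value
of a standard normal variable and $W$ is an independent standard Gaussian on
$v^\perp$. The positive law $p_{\rm p}$ is that of $X$, the negative law
$p_{\rm n}$ is that of $-X$, and the unlabeled law is
$p_{\rm u}=\alpha p_{\rm p}+(1-\alpha)p_{\rm n}$. With
$\sigma(s)=1/(1+e^{-s})$ and weights $w(x)\in\{0,1\}$, the loss is
\[
\calL(\theta,w)=-\alpha\,\E_{p_{\rm p}}\big[\log\sigma(\theta^Tx)\big]
-\E_{p_{\rm u}}\big[w(x)\log\sigma(-\theta^Tx)\big].
\]
Let $w_\theta(x)=\ind{\theta^Tx\le\tau}$, where $\tau$ is the least
$(1-\alpha)$-quantile of $\theta^Tx$ under $p_{\rm u}$. These weights retain the
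points whose loss as negatives is smallest. CVIR iterates
\[
\theta_{t+1}=\theta_t-\eta\nabla\calL(\theta_t,w_{\theta_t}),
\]
where the gradient is in the first argument only.

\begin{theorem}[Formal statement of Theorem~\ref{thm:cvir-informal}]
\label{thm:cvir}
Let $B=(1+\gamma_0)^2/2$ and $0<\eta<2/B$. If
$\calL(\theta_0,w_{\theta_0})<\log2$, then $\|\theta_t\|\to\infty$ and
$\theta_t/\|\theta_t\|\to v$. In particular, $\sigma(\theta_t^Tx)$ tends to $1$
for $p_{\rm p}$-almost every $x$ and to $0$ for $p_{\rm n}$-almost every $x$.
\end{theorem}

The statement in~\cite{osls} names no step size. Its proof takes $\eta$ at most
the reciprocal of a smoothness constant, given there as $2$. That constant must
in fact grow with the margin, so we use $B$. Our range contains their range
$\eta\le1/2$ whenever $\gamma_0\le1.8$.

\begin{lemma}\label{lem:grad}
Let $g(s)=\sigma(-s)-\sigma(s)\ind{s\le0}$. For every $\theta\ne0$,
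\[
-v^T\nabla\calL(\theta,w_\theta)\ge\alpha\,\E[Ug(\theta^TX)] .
\]
\end{lemma}

\begin{proof}
With $S=\theta^TX$, the left side equals
\[
\alpha\E[U\sigma(-S)]-\alpha\E[U\sigma(S);\,S\le\tau]
+(1-\alpha)\E[U\sigma(-S);\,-S\le\tau].
\]
The claim is immediate if $\tau\le0$. For $\tau>0$ it suffices to prove
\begin{equation}\label{eq:pair}
\alpha\E[U\sigma(S);\,0<S\le\tau]\le(1-\alpha)\E[U\sigma(-S);\,0<-S\le\tau].
\end{equation}
The distribution function $G$ of $S$ is continuous, so the definition of $\tau$
gives $\alpha G(\tau)=(1-\alpha)G(-\tau)$. By monotonicity,
\begin{equation}\label{eq:quantile}
\alpha G(s)\le(1-\alpha)G(-s)\qquad(0<s\le\tau).
\end{equation}
Write $S=aU+bZ$, with $b\ge0$ and $Z$ standard normal and independent of $U$.
If $b=0$, the left side of \eqref{eq:pair} vanishes: either $S<0$ almost
surely, or $S>0$ almost surely and then $G(\tau)=0$ by \eqref{eq:quantile}.

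For $b>0$, let $\varphi$ be the density of $bZ$ and put
\[
\psi_s(u)=(1-\alpha)\varphi(s+au)-\alpha\varphi(s-au)
=\varphi(s+au)\big(1-\alpha-\alpha e^{2sau/b^2}\big).
\]
The right side of \eqref{eq:pair} minus the left is
$\int_0^\tau\sigma(s)\E[U\psi_s(U)]\,ds$. We show that $\E[U\psi_s(U)]\ge0$ for
each $s\in(0,\tau]$. Since $G(s)\ge G(-s)>0$, \eqref{eq:quantile} forces
$\alpha\le1/2$. So if $a\le0$, then $\psi_s(U)\ge0$ and we are done.

If $a>0$, let $K$ be the distribution function of $U$. Conditioning on $Z$
gives $G(\pm s)=a\int K(u)\varphi(s\mp au)\,du$, so \eqref{eq:quantile} says
that $\int_{\gamma_0}^\infty K\psi_s\ge0$. The function $\psi_s$ changes sign
exactly once, from positive to negative, at a point $u_0$ that must therefore
exceed $\gamma_0$. The positive function $\rho(u)=uK'(u)/K(u)$ decreases on
$(\gamma_0,\infty)$, because
\[
\frac1{\rho(\gamma_0+y)}=\frac{y}{\gamma_0+y}\int_0^1e^{(1-\xi^2)y^2/2}\,d\xi
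\]
increases with $y>0$. Hence $(\rho-\rho(u_0))\psi_s\ge0$, and
\[
\E[U\psi_s(U)]=\int_{\gamma_0}^\infty\rho K\psi_s
\ge\rho(u_0)\int_{\gamma_0}^\infty K\psi_s\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvir}]
Write $\calL_t$ and $\nabla_t$ for the loss and gradient at
$(\theta_t,w_{\theta_t})$.

\textbf{Part 1: The gradient vanishes away from the origin.}
Each $\calL(\cdot,w)$ is $2\E\|X\|$-Lipschitz and has Hessian at most
$\frac12\E[XX^T]\preceq BI$. Call $w$ admissible if
$\E_{p_{\rm u}}w=1-\alpha$; such weights have $\calL(0,w)=\log2$. For
$\theta\ne0$, the weights $w_\theta$ are admissible and minimize
$\calL(\theta,\cdot)$ among admissible weights.

We have $\theta_0\ne0$, since otherwise $\calL_0=(1+\alpha)\log2$. If
$\theta_t\ne0$ and $\calL_t\le\calL_0$, Taylor's theorem gives
\[
\calL(\theta_{t+1},w_{\theta_t})
\le\calL_t-\eta(1-\eta B/2)\|\nabla_t\|^2\le\calL_0 .
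\]
Thus $\|\theta_{t+1}\|\ge(\log2-\calL_0)/(2\E\|X\|)>0$, and so
$\calL_{t+1}\le\calL(\theta_{t+1},w_{\theta_t})$. By induction these bounds
hold for all $t$. The loss is nonnegative, so $\nabla_t\to0$.

\textbf{Part 2: Identifying the limit.}
Take any subsequence along which $\|\theta_t\|\to\lambda\in(0,\infty]$ and
$\theta_t/\|\theta_t\|\to\omega$. The function $g$ is nonnegative and extends
continuously to $[-\infty,\infty]\setminus\{0\}$, where its only zero is
$+\infty$. Since $\omega^TX\ne0$ almost surely, Lemma~\ref{lem:grad} and
Fatou's lemma give $\E[Ug(\lambda\,\omega^TX)]=0$. Therefore $\lambda=\infty$
and $\omega^TX>0$ almost surely. A nonzero component of $\omega$ in $v^\perp$
would make $\omega^TX$ negative with positive probability, so $\omega=v$. By
compactness, the whole sequence has these limits.
\end{proof}

\subsection{Extension of Theorem~\ref{thm:bbe-informal}}\label{app:ext}

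Let $E=\sum_{j\le k}|\wh\alpha_j-\alpha_j|$ be the error bounded in
\eqref{eq:sum}, and put $A=\sum_{j\le k}\alpha_j$ and
$\wh A=\sum_{j\le k}\wh\alpha_j$. Then $|\wh A-A|\le E$. If the novel class is
assigned the remainder $1-\wh A$, the $\ell_1$ error over all $k+1$ classes is
therefore at most $2E$. If $A,\wh A>0$, the normalized proportions satisfy
\[
\sum_{j\le k}\Big|\frac{\wh\alpha_j}{\wh A}-\frac{\alpha_j}{A}\Big|
\le\wh A\,\Big|\frac1{\wh A}-\frac1A\Big|+\frac EA\le\frac{2E}{A}.
\]

\end{document}
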